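# Kemeny's Constant Governs the Sample Complexity of Robust Average-Reward Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Mondal and Aggarwal bounded the sample complexity of robust average-reward policy evaluation by $\tilde O\big(SA\tau^2(1-\gamma)^{-2}\epsilon^{-2}\big)$, where $\tau$ is a mixing time and $\gamma$ is a semi-norm contraction factor. They left the dependence on $S$, $A$ and $\gamma$ open. We show that the governing quantity is Kemeny's constant $K$ of the nominal chain. When the adversary can move mass $O(1/\tau)$ and $\tau=O(K)$, the minimax rate is $\tilde\Theta(K\tau^2\epsilon^{-2})$ for contamination, total variation and Wasserstein uncertainty. For the first two models, the corresponding rate in the original parameters is $\tilde\Theta\big(S\tau^2\min\{\tau,(1-\gamma)^{-1}\}\epsilon^{-2}\big)$. We attain these rates by combining random spanning forests with multilevel Monte Carlo. Two constructions show what such an improvement requires. First, every non-adaptive sampler needs $\Omega(S\tau^3\epsilon^{-2})$ samples, even when all nontrivial eigenvalues are zero. Second, the rate fails for Wasserstein sets once the movable mass exceeds order $1/\tau$, even when $\gamma=1/2$.

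## 1 Introduction

A policy tested in a simulator may face different dynamics after deployment. Robust reinforcement learning guards against this by evaluating the policy under the worst kernel in an uncertainty set. For continuing tasks, one must estimate the worst-case average reward and the associated relative value function from samples of the nominal model.

The first finite-sample guarantee for this problem is due to Xu, Mondal and Aggarwal [1]. They construct a semi-norm in which the robust Bellman operator contracts by a factor $\gamma$, and obtain the rate

$$\tilde O\left(\frac{SA\,\tau^2}{(1-\gamma)^2\epsilon^2}\right)\tag{1}$$

for a temporal difference (TD) method. They show that the exponent of $\epsilon$ is optimal and pose the dependence on $S$, $A$ and $\gamma$ as an open problem.

The bound (1) contains two time scales. The mixing time measures how long the initial state matters, whereas the best contraction factor is a spectral quantity. The two can be far apart: a chain can remember its initial state for a long time although all its nontrivial eigenvalues vanish. Minimax bounds stated in the mixing time alone therefore cannot settle the problem. We determine what a good spectrum is worth, and show that only an adaptive sampler can profit from it in the worst case.

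### 1.1 Challenges and Contributions

A spectral gap does not control how often the chain returns to a given state. It controls the sum of the expected return counts over all states, which is the trace of the resolvent. An efficient learner must therefore find the few states with many returns and spend its samples there. Wilson's spanning forest algorithm does this automatically.

Robustness creates a second difficulty. The Bellman equation is nonlinear, and an accurate worst-case backup needs a batch of samples. A batch at every state would cancel the saving. We write the equation so that the nonlinear term is evaluated only at the roots of the forest, which are rare enough to pay for their batches. Our contributions are as follows.

- **Upper bound.** The robust value function can be estimated with $\tilde O((K+\tau)\tau^2\epsilon^{-2})$ samples, and the robust average reward with $\tilde O((K+\tau)\epsilon^{-2})$ (Theorem 6.1). Here $K$ may be replaced by $S/(1-\gamma)$. No factor $A$ or norm-equivalence constant appears, and contamination and total variation sets may have any radius.
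- **Matching lower bound.** The value rate is optimal up to logarithms, jointly in its parameters. The average-reward rate is optimal in the worst case over the radius (Theorem 7.1 and Corollary 7.2).
- **Adaptivity is necessary.** Non-adaptive samplers, including the TD method of [1], lose a factor $\tau$. None satisfies (1) with a universal constant (Theorem 7.3).
- **A Wasserstein radius restriction is necessary.** In [1] such a restriction serves to obtain a contraction. We show that it is needed statistically even when a contraction is given, and identify its order (Theorem 7.4).

## 2 Related Work

Robust average-reward TD learning was introduced with asymptotic guarantees in [2] and analyzed in finite time in [1]. Yang, Chen and Chi [3] determine the minimax cost of finding a robust policy under total variation uncertainty, in terms of bias spans and with equal sample sizes at all state-action pairs.

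The closest evaluation result is that of Arda and Eryilmaz [4]. They prove that the non-robust action-value function costs $\tilde\Theta((S\tau^3+SA\tau^2)\epsilon^{-2})$ samples, where the first term pays for the state values. We replace $S\tau$ in that term by $K+\tau$ whenever this is smaller, and allow uncertainty. For example, the lazy walk on a three-dimensional torus has $K=O(S)$ and $\tau\asymp S^{2/3}$. In discounted problems, instance-dependent bounds under synchronous sampling appear in [5], and non-uniform sampling for policy identification in [6].

Our main tool is Wilson's algorithm [7]. Its running time is related to mean hitting times in [7] and written as a trace by Marchal [8]. The killed version was studied by Avena and Gaudillière [9]. Pilavcı, Amblard, Barthelmé and Tremblay [10] estimate a linear resolvent by copying the value at each root to its tree, and we extend their estimator to the robust equation. Randomized multilevel estimation comes from [11], and its truncated form is used in [1]. That a total variation radius $\delta$ limits the span of the value function to $O(1/\delta)$ is known from [12]. Two of our constructions decorate the classical winning streak chain [13].

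## 3 Formulation

### 3.1 Robust average-reward MDPs

There are $S$ states and $A$ actions. The policy $\pi$ and the rewards $r(s,a)\in[0,1]$ are known. A *query* $(s,a)$ returns an independent sample from the nominal distribution $p_{sa}$. Let $P$ and $r$ be the nominal state kernel and the reward vector under $\pi$. Write $\mathbf e$ for the all-ones vector and $\operatorname{sp}(V)=\max V-\min V$.

Each distribution $p$ has an uncertainty set $\mathcal U(p)$ of radius $\delta$, to which we attach a *movable mass* $\rho\le1$.

**Contamination.** $\mathcal U(p)=\{(1-\delta)p+\delta q: q\text{ a distribution}\}$, and $\rho=\delta$.

**Total variation (TV).** $\mathcal U(p)=\{q:\mathrm{TV}(p,q)\le\delta\}$, and $\rho=\delta$.

**Wasserstein.** $\mathcal U(p)=\{q:W_l(p,q)\le\delta\}$ for a metric $d$ with smallest positive value $d_{\min}$, and $\rho=(\delta/d_{\min})^l$.

The Wasserstein set consists of the distributions reachable from $p$ with transport budget $\rho$ for the cost $\mathsf c=(d/d_{\min})^l$, which is at least $1$ off the diagonal. TV is the case $\mathsf c(x,y)=\mathbf 1\{x\ne y\}$. In all three models, $\mathrm{TV}(p,q)\le\rho$ for $q\in\mathcal U(p)$.

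Let $\mathcal P$ be the set of state kernels with rows $\sum_a\pi(a|s)q_{sa}$, where $q_{sa}\in\mathcal U(p_{sa})$. It is a product of polytopes, one for each row.

### 3.2 Robust Bellman operator

Define $TV=r+\min_{Q\in\mathcal P}QV$ coordinatewise. We estimate the solution of

$$TV^*=V^*+g\mathbf e,\tag{2}$$

where $g$ is the robust average reward [2]. The value error is $\operatorname{sp}(\hat V-V^*)$, which is within a factor two of the anchored sup-norm error used in [1].

The mixing time $t_{\rm mix}(Q)$ is the first $t$ at which every row of $Q^t$ is within TV distance $1/4$ of stationarity. If $P$ has eigenvalues $1,\lambda_2,\dots,\lambda_S$, stationary law $\nu$ and mean hitting times $H(x,y)$, with $H(x,x)=0$, then Kemeny's constant [14] is

$$K(P)=\sum_{i\ge2}\frac1{1-\lambda_i}=\sum_y\nu(y)H(x,y)\quad\text{for every }x.\tag{3}$$

We call $\gamma<1$ *admissible* if $T$ is a $\gamma$-contraction in some semi-norm with kernel $\mathbb R\mathbf e$. This is the conclusion of [1, Theorem 4.2]. We call $\gamma$ *uniformly admissible* if all $Q\in\mathcal P$ are $\gamma$-contractions in one such semi-norm. This stronger property is what the joint spectral radius construction in [1] provides.

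**Assumption 3.1.** $P$ is irreducible and aperiodic, and an integer $\tau\ge t_{\rm mix}(P)$ is known. For Wasserstein sets only, $\rho\tau\le1/8$.

The Wasserstein condition in [1] is $\delta<d_{\min}b_0/m$, where all entries of $P^m$ are at least $b_0$. It gives $\rho<b_0/m$, while $t_{\rm mix}(P)\le m\lceil\ln4/(Sb_0)\rceil\le2.4m/(Sb_0)$. For $S\ge20$ it therefore implies Assumption 3.1 with $\tau=t_{\rm mix}(P)$.

## 4 Contraction and Trace of the Robust Resolvent

Sections 4–6 work under Assumption 3.1. Set

$$h=\min\Big\{\tau,\frac1{8\rho}\Big\},\quad\beta=\frac h{h+1},\quad G=(I-\beta P)^{-1},\quad R=(1-\beta)G,\quad\Lambda=\operatorname{tr}G.$$

Let $JU$ be the unique solution $W$ of $W=(1-\beta)U+\beta TW$. In terms of the robust penalty $N(W)=r+PW-TW$, this equation reads

$$W=\Phi(U,W):=R\,[\,U+hr-hN(W)\,].\tag{4}$$

**Lemma 4.1.** For all $U,U',W,W'$,

$$\operatorname{sp}(JU-JU')\le\tfrac{10}{11}\operatorname{sp}(U-U'),\qquad\|\Phi(U,W)-\Phi(U,W')\|_\infty\le\tfrac18\operatorname{sp}(W-W').$$

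Equation (2) has a solution, with $V^*$ unique up to constants. Moreover,

$$JV^*=V^*+hg\mathbf e,\qquad\operatorname{sp}(V^*)\le11h,\qquad\|JU-U-hg\mathbf e\|_\infty\le\operatorname{sp}(U-V^*).$$

Thus logarithmically many evaluations of $\Phi$ solve (2). Their cost will be proportional to $\Lambda$.

**Lemma 4.2.** We have $\Lambda\le S(h+1)$ and $\Lambda\le h+1+2K(P)$. For every admissible $\gamma$,

$$\Lambda\le\frac98\Big(h+1+\frac{S-1}{1-\gamma}\Big).$$

**Proof Sketch.** A contraction in any semi-norm bounds the eigenvalues of an affine piece of $T$, and hence the trace of its resolvent. Since $\rho h\le1/8$, the diagonal of that resolvent controls the diagonal of $G$. The shape of the semi-norm never enters. Both lemmas are proved in Appendix A.

## 5 Forest Estimators for Uncertainty Sets

Write $\varphi_p(W)=p^\top W-\min_{q\in\mathcal U(p)}q^\top W$, so that $N(W)(s)=\sum_a\pi(a|s)\varphi_{p_{sa}}(W)$. We need a plug-in error bound that is dimension-free and improves as the radius shrinks.

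**Lemma 5.1.** If $\hat p$ is the empirical law of $b$ samples from $p$, then in all three models

$$\|\varphi_{\hat p}(W)-\varphi_p(W)\|_{L^2}\le2\operatorname{sp}(W)\sqrt{\rho/b}.$$

**Algorithm 1: Forest Estimator of $\Phi(U,W)$**

*Input:* vectors $U,W$ and a maximal level $M\ge1$.

1. Start a walk at a state outside the current forest, which is initially empty. At each step, stop with probability $1-\beta$ and declare the current state a root. Otherwise move according to $P$, by drawing an action from $\pi$ and querying it. Also stop on hitting the forest. Add the loop-erased path to the forest, and repeat until all states are covered.
2. At each root $y$, draw $a\sim\pi(\cdot|y)$ and a level $\ell$, with $\Pr(\ell=j)=2^{-j}$ for $1\le j\le M$ and $\Pr(\ell=0)=2^{-M}$. Make $2^\ell\lceil h\rceil$ fresh queries at $(y,a)$. Let $\varphi^{(j)}$ be the plug-in value of $\varphi_{p_{ya}}(W)$ from the first $2^j\lceil h\rceil$ of them, and set
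$$\hat N(y)=\varphi^{(0)}+\mathbf 1\{\ell\ge1\}\,2^\ell\big(\varphi^{(\ell)}-\varphi^{(\ell-1)}\big).$$
3. For each state $x$, with root $y$, return $Y(x)=U(y)+hr(y)-h\hat N(y)$.

**Theorem 5.2.** Algorithm 1 makes at most $(M+2)\Lambda$ queries in expectation. For every $x$,

$$|\mathbb EY(x)-\Phi(U,W)(x)|\le2^{-M/2}\operatorname{sp}(W),\qquad\operatorname{Var}Y(x)\le3\big(\operatorname{sp}(U)^2+h^2+13M\operatorname{sp}(W)^2\big).$$

The forest has $\Lambda/(h+1)$ roots on average. Their batches therefore cost only a factor $M+1$ more than the bound $\Lambda$ on the walks. The proofs are in Appendix B.

## 6 Robust Average-Reward Forest Iteration

Fix $\epsilon\in(0,h]$ and $\alpha\in(0,1)$. Put

$$\eta=\epsilon/120,\qquad n=\lceil20\ln(22h/\epsilon)\rceil,\qquad M=\lceil2\log_2(100h/\eta)\rceil.$$

Let $\hat\Phi(U,W)$ be the coordinatewise median of $\lceil8\ln(3(n+1)S/\alpha)\rceil$ independent averages. Each average is over $\lceil CMh^2/\eta^2\rceil$ fresh runs of Algorithm 1, where $C$ is a large universal constant.

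**Algorithm 2: Robust Forest Iteration**

1. Set $U_0=0$.
2. For $t=0,\dots,n$: set $W_0=U_t$, compute $W_{j+1}=\hat\Phi(U_t,W_j)$ for $j=0,1,2$, and set $U_{t+1}=W_3$.
3. Return $\hat V=U_n$ and $\hat g=(U_{n+1}(s_0)-U_n(s_0))/h$, for any fixed state $s_0$.

**Theorem 6.1.** With probability at least $1-\alpha$, Algorithm 2 satisfies $\operatorname{sp}(\hat V-V^*)\le\epsilon$ and $|\hat g-g|\le2\epsilon/h$. With $\iota=\ln(4h/\epsilon)$, its expected number of queries is

$$O\left(\frac{\Lambda h^2}{\epsilon^2}\,\iota^3\ln\frac{S\iota}\alpha\right),$$

with a universal constant. In particular, $\tilde O(\Lambda/\epsilon_g^2)$ queries estimate $g$ to accuracy $\epsilon_g\le1$.

The algorithm does not need to know $K(P)$, $\gamma$ or a contracting semi-norm. The proof is in Appendix C.

## 7 Lower Bounds

An algorithm is *$\epsilon$-correct* on a family of instances if, on each of them, it stops almost surely and has $\operatorname{sp}(\hat V-V^*)\le\epsilon$ with probability at least $3/4$. Its *cost* is its largest expected number of queries on the family.

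Throughout this section, $c>0$ is a small universal constant, $\tau\ge32$ is an integer, and $0<\epsilon\le c\tau$. Every constructed instance has one action, a strictly positive nominal kernel, and $t_{\rm mix}(Q)\le\tau$ for **all** $Q\in\mathcal P$. The bounds therefore also apply to the worst-case mixing time used in [1].

**Theorem 7.1 (All Algorithms).** Fix any of the three models, with any metric and $\rho\le c/\tau$. Let $1\le k\le\tau/32$, $S\ge\tau/k$ and $1-1/k<\gamma<1$. There is a family with $K(P)\le Sk$ on which every $\epsilon$-correct algorithm has cost at least

$$c\,Sk\,\tau^2/\epsilon^2.$$

For contamination and TV, $\gamma$ is admissible on this family. For sufficiently small $\rho$, in any model, $\gamma$ is uniformly admissible and the radius conditions of [1] hold.

For contamination, there is also a family with these properties on which estimating $g$ to accuracy $\epsilon_g\le c\delta\tau$, with probability $3/4$, costs at least $c\,Sk(\delta\tau)^2/\epsilon_g^2$.

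**Corollary 7.2 (Minimax Rates).** Let $S\ge32$ and $\rho\le c/\tau$, and consider ergodic instances with $t_{\rm mix}(P)\le\tau$ and any number of actions.

1. In each model, if $\max\{S,\tau\}\le K\le S\tau/32$, the minimax cost subject to $K(P)\le K$ is $\tilde\Theta(K\tau^2/\epsilon^2)$.
2. For contamination and TV, if $\gamma\in[1/2,1)$ and $2\tau(1-\gamma)\le S$, the minimax cost subject to admissibility of $\gamma$ is
$$\tilde\Theta\left(\frac{S\tau^2}{\epsilon^2}\min\Big\{\tau,\frac1{1-\gamma}\Big\}\right).$$

*Proof.* The upper bounds follow from Theorem 6.1 and Lemma 4.2. For the lower bounds, take $k=K/S$ and $k=\min\{\tau/32,\,1/(2(1-\gamma))\}$ respectively, and duplicate the action as needed. ∎

For contamination and TV radii with $c/\tau<\delta\le c/32$, the same proof gives these rates with $\tau$ replaced by $\lfloor c/\delta\rfloor\asymp h$.

An algorithm is *non-adaptive* if its possibly random list of queries is drawn before any answer is seen. The TD method of [1] is non-adaptive, because it sweeps all state-action pairs and draws its levels independently of the data.

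**Theorem 7.3 (Non-Adaptive Algorithms).** Fix any model with $\rho\le c/\tau$, and let $S\ge3\tau$. There is a family with $\lambda_2=\dots=\lambda_S=0$, and hence $K(P)=S-1$, on which every non-adaptive $\epsilon$-correct algorithm has cost at least

$$c\,S\tau^3/\epsilon^2.$$

For contamination, $\gamma=1/2$ is admissible on this family. For sufficiently small $\rho$, in any model, it is uniformly admissible and the radius conditions of [1] hold.

On this family Algorithm 2 uses $\tilde O(S\tau^2/\epsilon^2)$ queries, so adaptivity saves a factor $\tau$. The lower bound is tight. One can make Algorithm 1 non-adaptive by drawing in advance, at every state, all moves up to the first stop and one multilevel batch. This replaces $\Lambda$ by $S(h+1)$.

Theorem 7.3 also shows that (1) cannot hold for a non-adaptive method with a universal constant. The formal bounds in [1, Appendix D] contain constants that depend on the semi-norm. In the contamination model, those constants must conceal a factor of order $\tau$.

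**Theorem 7.4 (Large Wasserstein Radius).** Let $S\ge3\tau$, $l\ge1$ and $4/\tau\le\rho\le1/4$. There are a metric and a family with $K(P)=S-1$, on which $\gamma=1/2$ is uniformly admissible and every $\epsilon$-correct algorithm has cost at least

$$c\,(\rho\tau)\,S\tau^2/\epsilon^2.$$

Thus the condition $\rho\tau=O(1)$ in Assumption 3.1 is sharp up to logarithms.

**Proof Sketch.** Both theorems use a chain that records the time since its last reset, capped at order $\tau$. The chain forgets its start exactly after $O(\tau)$ steps, so its nontrivial spectrum is zero. Yet it can spend order $\tau$ steps at the capped state, which amplifies an error in that row. We hide this state among many copies. A non-adaptive learner cannot tell which copy the chain uses. With a large Wasserstein radius, the adversary can select any copy, so every learner must examine them all. Appendix D contains the proofs for this section.

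## 8 Conclusion

In the worst case, robust policy evaluation costs Kemeny's constant times $\tau^2/\epsilon^2$, within the ranges of Corollary 7.2. Relative to (1), the factor $A$ and one power of $1/(1-\gamma)$ can be removed, provided that sampling is adaptive.

Our upper bound assumes a known bound on the mixing time, and we have not optimized its logarithms. Uniform admissibility in Theorems 7.1 and 7.3 may require an exponentially small radius, although their other conclusions hold up to $\rho\asymp1/\tau$. For Wasserstein sets with $\rho\tau\gg1$, we do not claim that Theorem 7.4 is tight.

## A Properties of the Robust Resolvent

### A.1 Preliminaries

Let $\operatorname{Dob}(Q)$ be the largest TV distance between two rows of $Q$. It is the operator norm of $Q$ for the span. We have $\operatorname{Dob}(Q^t)\le1/2$ for $t\ge t_{\rm mix}(Q)$, and $\operatorname{Dob}(Q^t)\le1/4$ implies $t_{\rm mix}(Q)\le t$. If corresponding rows of $Q_i$ and $Q_i'$ are within TV distance $\omega$, telescoping gives

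$$\operatorname{Dob}(Q_1\cdots Q_m)\le\operatorname{Dob}(Q'_1\cdots Q'_m)+2m\omega.\tag{5}$$

If $Q_V$ and $Q_W$ attain the minima in $TV$ and $TW$, then $Q_V(V-W)\le TV-TW\le Q_W(V-W)$. Taking convex combinations row by row gives

$$TV-TW=Q(V-W)\quad\text{for some }Q\in\mathcal P.\tag{6}$$

For contamination and TV,

$$\min_{q\in\mathcal U(p)}q^\top V=\delta\min V+\min_{\mu\in\mathcal B(p)}\mu^\top V,\tag{7}$$

where each $\mu\in\mathcal B(p)$ satisfies $0\le\mu\le p$ and has mass $1-\delta$. For contamination, $\mathcal B(p)=\{(1-\delta)p\}$. For TV it contains all such $\mu$, because $\mathrm{TV}(p,q)\le\delta$ means that $p$ and $q$ share mass at least $1-\delta$. In particular, $T$ contracts the span by $1-\delta$ in these two models.

### A.2 Proof of Lemma 4.1

The map $J$ is well defined because $\beta T$ is a sup-norm contraction, and it commutes with adding constants. By (6),

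$$JU-JU'=R_Q(U-U'),\qquad R_Q=(1-\beta)\sum_{t\ge0}\beta^tQ^t,$$

for some $Q\in\mathcal P$. If $h=\tau$, then $\rho\tau\le1/8$, and (5) gives $\operatorname{Dob}(Q^t)\le3/4$ for all $t\ge\tau$. Hence

$$\operatorname{Dob}(R_Q)\le1-\beta^\tau/4\le1-1/(4e)\le10/11.$$

If $h<\tau$, the model is contamination or TV and $h\delta=1/8$. From $(h+1)JU=U+hT(JU)$ and (7), $J$ contracts the span by $1/(1+h\delta)=8/9$.

Next, (6) gives $N(W)-N(W')=(P-Q)(W-W')$ for some $Q\in\mathcal P$. Its sup norm is at most $\rho\operatorname{sp}(W-W')$. Since $R$ is stochastic and $\rho h\le1/8$, the bound on $\Phi$ follows.

The equation $JV=V+hg\mathbf e$ is equivalent to $TV=V+g\mathbf e$. Banach's theorem on $\mathbb R^S/\mathbb R\mathbf e$ therefore gives existence and uniqueness. Since $0\le J0\le h\mathbf e$, we have $\operatorname{sp}(V^*)\le\frac{10}{11}\operatorname{sp}(V^*)+h$. Finally, $JU-U-hg\mathbf e=(R_Q-I)(U-V^*)$ for some $Q$, which gives the last bound. ∎

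### A.3 Proof of Lemma 4.2

The rows of $G$ are nonnegative and sum to $h+1$, so $\Lambda\le S(h+1)$.

Fix $s$ and let $f=H(\cdot,s)$. First-step analysis and the mean return time formula give $(I-P)f=\mathbf e-\mathbf 1_s/\nu(s)$. Apply $G$, use $G(I-P)=I-RP$, and evaluate at $s$. This yields

$$G(s,s)=\nu(s)\big(h+1+(RPf)(s)\big)\le\nu(s)\big(h+1+\max_xH(x,s)\big).$$

Averaging $H(x,s)\le H(x,y)+H(y,s)$ over $y\sim\nu$ bounds the maximum by $K(P)+\sum_y\nu(y)H(y,s)$. Summing over $s$ and using (3) gives $\Lambda\le h+1+2K(P)$.

Now let $\gamma$ be admissible. Since $T$ is piecewise affine, there is a $Q\in\mathcal P$ with $TV=r+QV$ on an open set. This $Q$ is a $\gamma$-contraction on $\mathbb R^S/\mathbb R\mathbf e$, so its $S-1$ eigenvalues there have modulus at most $\gamma$. Thus $G_Q=(I-\beta Q)^{-1}$ has trace at most $h+1+(S-1)/(1-\gamma)$.

We have $G-G_Q=\beta G(P-Q)G_Q$. By the strong Markov property, the column $G_Q(\cdot,s)$ takes values in $[0,G_Q(s,s)]$. The rows of $\beta G$ sum to $h$. Therefore $G(s,s)\le(1+\rho h)G_Q(s,s)$, and summing over $s$ finishes the proof. ∎

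## B Analysis of the Forest Estimator

### B.1 Proof of Lemma 5.1

Let $\sigma=\operatorname{sp}(W)$. For contamination, $\varphi_p(W)=\delta(p^\top W-\min W)$, so the error is at most $\delta\sigma/\sqrt b$.

For TV and Wasserstein sets, linear programming duality gives

$$\varphi_p(W)=\min_{\lambda\ge0}\big\{\lambda\rho+\mathbb E_p\psi_\lambda(X)\big\},\qquad\psi_\lambda(x)=\max_y\{W(x)-W(y)-\lambda\mathsf c(x,y)\}.$$

As a function of $\lambda$, $\psi_\lambda(x)$ is convex, piecewise linear and nonnegative, and it vanishes for $\lambda\ge\sigma$. Its negative derivative $\mathsf c_\lambda(x)$ is the cost of a maximizing $y$, so $0\le\mathsf c_\lambda(x)\le\sigma/\lambda$.

The function $m(\lambda)=\mathbb E_p\mathsf c_\lambda(X)$ is nonincreasing, and the dual objective equals $\int_0^\lambda\rho+\int_\lambda^\infty m$. Consequently,

$$\varphi_p(W)=\int_0^\sigma\min\{\rho,m(\lambda)\}\,d\lambda.$$

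The same formula holds for $\hat p$, with the empirical mean $\hat m(\lambda)$. For nonnegative $m$ and $\hat m$,

$$|\min\{\rho,\hat m\}-\min\{\rho,m\}|\le\min\{1,\rho/m\}\,|\hat m-m|.$$

Also $\operatorname{Var}\hat m(\lambda)\le m(\lambda)\sigma/(\lambda b)$. The integrand therefore has $L^2$ error at most $\sqrt{\rho\sigma/(\lambda b)}$. Minkowski's inequality and integration over $[0,\sigma]$ give the claim. ∎

### B.2 Proof of Theorem 5.2

Give every state an independent stack of i.i.d. instructions, each a stop or a move. Wilson's cycle-popping theorem [7] states that the resulting forest, and the number of instructions read at each state, do not depend on the order in which walks are started.

To study a state $x$, start the first walk there. Its root is the state at which this walk stops, which has law $R(x,\cdot)$. The expected number of instructions read at $x$ is $G(x,x)$, since later walks halt on reaching $x$.

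The walks thus use at most $\Lambda$ queries on average, and the expected number of roots is $\sum_xR(x,x)=\Lambda/(h+1)$. Each root uses $\lceil h\rceil(M+2^{-M})\le(h+1)(M+1)$ queries on average. This proves the cost bound.

Let $\sigma=\operatorname{sp}(W)$, and condition on a root $y$ and its action $a$. Lemma 5.1 and $\rho h\le1/8$ give

$$h\|\varphi^{(j)}-\varphi_{p_{ya}}(W)\|_{L^2}\le2^{-j/2}\sigma.$$

The expectation of $\hat N(y)$ telescopes to $\mathbb E\varphi^{(M)}$. Averaging over $a$ and $y\sim R(x,\cdot)$ proves the bias bound.

We also have $0\le h\varphi^{(0)}\le\sigma/8$ and $h^2\mathbb E(\varphi^{(j)}-\varphi^{(j-1)})^2\le6\cdot2^{-j}\sigma^2$. Hence

$$h^2\mathbb E\hat N(y)^2\le2(\sigma/8)^2+12M\sigma^2\le13M\sigma^2.$$

The variance of a sum of three terms is at most three times the sum of their variances, which completes the proof. ∎

## C Proof of Theorem 6.1

Suppose a call to $\hat\Phi$ has inputs of span at most $50h$. By Theorem 5.2, each run has bias at most $\eta/2$ and variance $O(Mh^2)$. For large $C$, Chebyshev's inequality puts each coordinate of each average within $\eta$ of its target with probability at least $3/4$. By Hoeffding's inequality and a union bound over states, the call has sup-norm error at most $\eta$, except with conditional probability $\alpha/(3(n+1))$.

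Let $e_t=\operatorname{sp}(U_t-V^*)$ and, within round $t$, let $d_j=\operatorname{sp}(W_j-JU_t)$. Lemma 4.1 gives $e_0\le11h$ and $d_0\le2e_t$. As long as all calls are accurate, (4) gives

$$\|W_{j+1}-JU_t\|_\infty\le d_j/8+\eta,\qquad\text{and hence}\qquad d_j\le2\cdot4^{-j}e_t+3\eta.$$

It follows that

$$e_{t+1}\le\Big(\frac{10}{11}+\frac1{32}\Big)e_t+3\eta\le0.95\,e_t+3\eta,\qquad e_t\le11h(0.95)^t+\epsilon/2.$$

In particular, $\operatorname{sp}(W_j)\le d_j+e_t+11h\le50h$. The span condition thus holds up to and including the first inaccurate call. So all $3(n+1)$ calls are accurate with probability at least $1-\alpha$.

On this event $e_n\le\epsilon$ and $\|U_{n+1}-JU_n\|_\infty\le\epsilon$. The last bound of Lemma 4.1 then gives $h|\hat g-g|\le2\epsilon$. Multiplying the number of runs of Algorithm 1 by $(M+2)\Lambda$ gives the expected cost. ∎

## D Proofs of the Lower Bounds

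### D.1 Setup and Notation

**Testing.** Suppose two instances differ only in their nominal kernels $P,P'$, and their targets are more than twice the required accuracy apart. Let $n_s$ count the queries at $s$. The change-of-measure inequality [15, Lemma 1] says that $\sum_s\mathbb E_P[n_s]\,\mathrm{KL}(P(s,\cdot)\|P'(s,\cdot))$ is at least the binary relative entropy between the two probabilities of any event determined by the run. Thus a correct algorithm has

$$\sum_s\mathbb E_P[n_s]\,\mathrm{KL}(P(s,\cdot)\|P'(s,\cdot))\ge\mathrm{kl}(\tfrac34,\tfrac14)>\tfrac12.\tag{8}$$

**Skeletons and tilts.** We specify a *skeleton* kernel $P^\circ$ and take $P=(1-\zeta)P^\circ+\zeta\mathbf e\mathbf e^\top/S$ for a small $\zeta>0$. This multiplies the nontrivial eigenvalues by $1-\zeta$ and does not increase relative entropies. Since all entries are at least $\zeta/S$, the radius conditions of [1] hold for sufficiently small $\rho$.

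To *tilt* row $i$ by $\theta$, where $|\theta|\le1/4$, change two masses $(w/2,w/2)$ at states $x_+,x_-$ to $(w(\frac12+\theta),w(\frac12-\theta))$. The relative entropy is $-\frac w2\ln(1-4\theta^2)\le4w\theta^2$. If the tilt separates the targets, (8) gives

$$\mathbb E_P[n_i]\ge1/(8w\theta^2).\tag{9}$$

**Semi-norms.** Suppose all products of $m$ kernels from a set have Dobrushin coefficient at most $\gamma^m$. Then every kernel in the set is a $\gamma$-contraction for

$$\|x\|=\max_{0\le j<m}\ \sup_{Q_1,\dots,Q_j}\gamma^{-j}\operatorname{sp}(Q_j\cdots Q_1x).\tag{10}$$

This is a finite version of the extremal norm used in [1].

In the proofs of Theorems 7.1 and 7.3, choose $c$ and $\zeta$ so that $\omega:=\rho+\zeta\le1/(44\tau)$. The rows of every $Q\in\mathcal P$ are within TV distance $\omega$ of the skeleton. All skeletons there satisfy $\operatorname{Dob}((P^\circ)^\tau)\le1/8$, so (5) gives $t_{\rm mix}(Q)\le\tau$. By Lemma 4.1,

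$$\|V^*+g\mathbf e-r-P^\circ V^*\|_\infty\le11\tau\omega\le\tfrac14.\tag{11}$$

**Lemma D.1.** In this setting, let $\rho\le w/8$. Let $(V,g)$ and $(V',g')$ be the robust solutions before and after a tilt of row $i$ of $P^\circ$, and put $\Delta=V'-V$. Then

$$(I-P^\circ)\Delta=a\mathbf 1_i-(g'-g)\mathbf e+\xi,\qquad\|\xi\|_\infty\le\omega\operatorname{sp}(\Delta),\tag{12}$$

where $a=\kappa w\theta\,(V'(x_+)-V'(x_-))$ for some $\kappa\in[1/2,1]$.

*Proof.* Let $p,p'$ be the two nominal rows. Both put mass at least $(1-\zeta)w/4\ge\rho$ on each of $x_\pm$. A feasible transport plan moves mass at most $\rho$, so its off-diagonal part is feasible for $p$ exactly when it is feasible for $p'$. Hence $\mathcal U(p')=\mathcal U(p)+(p'-p)$ for TV and Wasserstein sets. For contamination, the translation is $(1-\delta)(p'-p)$.

In each case the two operators satisfy $T'V'=TV'+a\mathbf 1_i$, with $\kappa=1-\zeta$ or $\kappa=(1-\zeta)(1-\delta)$. Subtract the Bellman equations and apply (6). ∎

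### D.2 Proof of Theorem 7.1

**Construction.** Let $L=\lfloor\tau/(16k)\rfloor\ge2$, so that $\tau/32\le Lk\le\tau/16$ and $S\ge16L$. The skeleton has an absorbing state $o$, two tracks $(j,\pm)$ for $1\le j\le L$, and $S-2L-1\ge S/2$ *probes*.

Every state other than $o$ stays in place with probability $1-1/k$ and otherwise advances. A probe advances to $x_\pm=(1,\pm)$ with equal probabilities. A track state advances along its track, and the last one advances to $o$. The reward is $1$ on the positive track and $0$ elsewhere. The family consists of this instance and, for each probe $i$, its tilt at $i$ by $\theta=600\epsilon/\tau$, with $w=1/k$.

**Parameters.** The mean absorption time is at most $(L+1)k\le\tau/8$, so Markov's inequality gives $\operatorname{Dob}((P^\circ)^\tau)\le1/8$. The skeleton is triangular, with nontrivial eigenvalues $1-1/k$. Thus $K(P)\le Sk$.

Let $B$ be the skeleton restricted to the states other than $o$. Choose $\gamma'\in(1-1/k,\gamma)$ and put $u=\sum_{t\ge0}(\gamma')^{-t}B^t\mathbf e$. Then $u\ge\mathbf e$ and $Bu\le\gamma'u$. Define

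$$\|x\|=\max_{s\ne o}|x(s)-x(o)|/u(s).$$

For contamination and TV, shift $V$ so that $x=V-W$ vanishes at $o$. The first term in (7) is the same at all states, and the second changes by at most $p^\top|x|$. Therefore $\|TV-TW\|\le(\gamma'+2\zeta\max u)\|x\|$, so $\gamma$ is admissible for small $\zeta$.

In any model, $\|Qx\|\le(\gamma'+4\omega\max u)\|x\|$ for all $Q\in\mathcal P$. This gives uniform admissibility for small $\zeta$ and $\rho$.

**Value function.** In a tilted instance, let $\Gamma_j=V'(j,+)-V'(j,-)$ and $\Gamma_{L+1}=0$. By (11),

$$\Gamma_j\ge\tfrac12+(1-1/k)\Gamma_j+\Gamma_{j+1}/k.$$

Thus $\Gamma_1\ge Lk/2\ge\tau/64$, and $a\ge\theta\tau/(128k)$ in Lemma D.1. Subtracting (12) at $o$ from (12) at $i$ gives

$$a\le(1/k+2\omega)\operatorname{sp}(\Delta)\le2\operatorname{sp}(\Delta)/k.$$

Hence $\operatorname{sp}(\Delta)\ge\theta\tau/256>2\epsilon$. By (9), on the untilted instance every probe receives at least $k/(8\theta^2)$ queries in expectation. Summing over the probes proves the bound.

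**Average reward.** Now use $\lfloor(S-1)/L\rfloor\ge S/(2L)$ disjoint tracks of length $L$. Leftover states move directly to $o$. The reward is $1$ at $o$ and $0$ elsewhere. With $D=Lk$, a track state jumps to $o$ with probability $w=1/D$, and otherwise stays or advances as before. Alternative $i$ replaces $w$ by $w(1-\theta)$ on track $i$, where $0<\theta\le1/4$. The parameter checks above still apply, and each altered row has relative entropy at most $4w\theta^2$.

Put $z=(1-\delta)(1-\zeta)$ and $v=(I-zP^\circ)^{-1}(\mathbf e-r)$. Substitution in (2) shows that, under contamination,

$$V^*=-v,\qquad g=1-(1-\delta)\zeta\,\mathbf e^\top v/S-\delta\max v.$$

In the base instance, $\max v$ is attained at the start of each track. It equals $\sum_{t\ge0}z^t(1-w)^t\Pr(X>t)$, where $X$ is a sum of $L$ independent geometric variables of mean $k$. Since $\mathbb EX=D$ and $\mathbb EX^2\le2D^2$, the Paley–Zygmund inequality gives $\Pr(X>D/2)\ge1/8$.

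An alternative decreases no coordinate of $v$, and increases $\max v$ by at least

$$\frac{w\theta}8\sum_{1\le t\le D/2}tz^t(1-w)^{t-1}\ge\frac{\theta D}{1024}.$$

Take $\theta=4096\,\epsilon_g/(\delta D)$, which is at most $1/4$ for small $c$. The average rewards then differ by more than $2\epsilon_g$. By (8), each track receives at least $D/(8\theta^2)$ queries in expectation on the base instance. The total is at least $Sk/(16\theta^2)$, as required. ∎

### D.3 The Signed Streak Chain

Let $L=\lfloor\tau/3\rfloor\ge\tau/4$, let $p\in[1/L,1]$, and put $w=1/(pL)$. A state has an *age* in $\{1,\dots,L+1\}$ and a *flag* in $\{0,1\}$. It also has a *sign* if its age is at most $L-1$. The reward is $1$ when the sign is positive and $0$ otherwise. One step consists of the following.

1. If the flag is $1$, a *reset* occurs with probability $w$. A reset sets the age to $1$ and draws a fair sign.
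2. Without a reset, the age increases by one, capped at $L+1$. The sign is kept until it is dropped at age $L$.
3. A new flag is drawn independently from $\mathrm{Bernoulli}(p)$.

Replace the state of age $L+1$ and flag $1$ by a *pool* of $S-4L+1\ge S/2$ copies. A *routing* specifies, for each current state, the law of the copy used when the next state lies in the pool. A tilt at a pool state $i$ changes the probability of a positive sign, on resets from $i$, to $\frac12+\theta$. The bound (9) applies to such tilts.

**Lemma D.2.** Fix a tilt, possibly zero.

1. If the routing does not depend on the current state, then $(P^\circ)^{2L+1}$ has rank one.
2. Every product of $2L+m$ kernels with arbitrary routings has Dobrushin coefficient at most $p^m$.
3. The pool has stationary probability at least $p/4$. From age $1$, it is not visited at times $0,\dots,L-1$.
4. A newly drawn sign lasts $\sum_{j=0}^{L-2}(1-1/L)^j\ge L/2$ steps on average.

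*Proof.* Couple two runs with the same new flags and reset coins. From time $1$ on, their reset indicators agree and are i.i.d. $\mathrm{Bernoulli}(1/L)$. The age is determined by the last $L$ indicators, so ages and flags agree from time $L+1$ on.

Suppose that at some time the two states agree apart from their signs. The pool is entered only from unsigned states, so the routings can be coupled to preserve this agreement. The law of a fresh sign does not depend on the old sign, so later resets can be given equal signs. Old signs disappear within $L$ steps, after which the runs coincide.

With a state-independent routing, agreement apart from signs holds at time $L+1$. This proves part 1. With arbitrary routings, it holds at the first time $t\ge L+1$ at which the flag is $0$. That time exceeds $L+m$ with probability $p^m$, which proves part 2.

The stationary pool probability is $p(1-1/L)^L\ge p/4$, and the age grows by at most one per step. This gives part 3. Part 4 follows from the independence of the resets and $(1-1/L)^{L-1}\le1/2$. ∎

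### D.4 Proof of Theorem 7.3

Take $p=1$, so $w=1/L$. For each pool state $i$, include the skeleton that always routes to $i$, and its tilt at $i$ by $\theta=50\epsilon/L$. All these instances have the same reward vector.

By Lemma D.2, $\operatorname{Dob}((P^\circ)^\tau)=0$ and all nontrivial eigenvalues vanish. Under contamination, $TV-TW$ equals $(1-\delta)(1-\zeta)P^\circ(V-W)$ modulo constants, so (10) makes $1/2$ admissible. In any model, (5) and (10) make it uniformly admissible once $2\tau\omega\le2^{-\tau}$.

Consider the pair of instances for a fixed $i$. Let $\Gamma_j$ be the difference of $V'$ between the positive and negative states of age $j$ and flag $1$, with $\Gamma_L=0$. The reset terms cancel in (11), giving $\Gamma_j\ge\frac12+(1-1/L)\Gamma_{j+1}$. Thus $\Gamma_1\ge L/4$, and $a\ge\theta/8$ in Lemma D.1.

Since $P^\circ(i,i)=1-1/L$, equation (12) at $i$ gives

$$|a-(g'-g)|\le(1/L+\omega)\operatorname{sp}(\Delta).$$

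Next apply $\sum_{t<L}(P^\circ)^t$ to (12) and evaluate at a state of age $1$. The left side telescopes, and $\mathbf 1_i$ contributes nothing by Lemma D.2. Hence

$$|g'-g|\le(1/L+\omega)\operatorname{sp}(\Delta).$$

Together these give $a\le3\operatorname{sp}(\Delta)/L$, so $\operatorname{sp}(\Delta)\ge\theta L/24>2\epsilon$.

By (9), $\mathbb E[n_i]\ge L^3/(20000\,\epsilon^2)$ on the untilted instance that routes to $i$. For a non-adaptive algorithm, this expectation is the same on every instance of the family. Summing over the pool proves the theorem. ∎

### D.5 Proof of Theorem 7.4

**Construction.** Take $p=\rho\ge1/L$, and route uniformly over the pool. The family consists of this skeleton and its tilts by $-\theta$ at each pool state, where $\theta=32\epsilon/L$. Distinct pool states are at distance $1$. All other distinct pairs are at a common large distance $d_0$, and $\delta^l=\rho$.

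For each instance, let $\mathcal P^\circ$ be the set obtained from its skeleton by allowing all routings, and now put $\omega=\zeta+\rho d_0^{-l}$. Each skeleton row gives the pool mass at most $\rho$, so every rerouting is within budget. Conversely, moves that are not internal to the pool carry mass at most $\rho d_0^{-l}$. Thus every kernel in either of $\mathcal P,\mathcal P^\circ$ is within row-wise TV distance $\omega$ of a kernel in the other. We may make $\omega$ as small as we wish.

**Parameters.** Part 1 of Lemma D.2 gives $K(P)=S-1$. By part 2 and (5), products of $2L+m$ kernels from $\mathcal P$ have Dobrushin coefficient at most

$$4^{-m}+2(2L+m)\omega.$$

For small $\omega$, this is at most $1/4$ for products of length $\tau$, and at most $2^{-6L}$ for products of length $6L$. The first bound gives the mixing time. The second, with (10), makes $1/2$ uniformly admissible. By (6), equation (2) then has a unique solution modulo constants.

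**Separation for $\mathcal P^\circ$.** Fix a pool state $i$. Let $P_i$ and $P_i'$ be the untilted and tilted kernels that always route to $i$. Let $(V,g)$ and $(V',g')$ solve their ordinary Poisson equations.

The pool rows of $P_i$ are identical, so $V$ is constant on the pool. Under $P_i'$, the value of a fresh positive sign exceeds that of a fresh negative sign by the mean lifetime $\Gamma\ge L/2$ of a sign. Therefore $V'(i)$ is smaller than $V'$ at every other pool state by

$$a=w\theta\Gamma\ge\theta/(2p).$$

Routing to $i$ is thus optimal for the adversary in both instances. Both pairs consequently solve the robust equations for their sets $\mathcal P^\circ$.

With $\Delta=V'-V$, we have

$$(I-P_i)\Delta=-a\mathbf 1_i+(g-g')\mathbf e.$$

Averaging under the stationary law of $P_i$ gives $g-g'\ge ap/4\ge\theta/8$. Applying $\sum_{t<L}P_i^t$ and evaluating at age $1$ gives

$$\operatorname{sp}(\Delta)\ge L(g-g')\ge\theta L/8=4\epsilon.$$

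**Passage to $\mathcal P$.** Let $(V^\circ,g^\circ)$ be either of these pairs, and let $T$ and $V^*$ belong to the corresponding true instance. Then $\|TV^\circ-V^\circ-g^\circ\mathbf e\|_\infty\le\omega\operatorname{sp}(V^\circ)$. The map $T$ is sup-norm nonexpansive, and by (6), $T^\tau$ contracts the span by $1/4$. Hence

$$\operatorname{sp}(V^*-V^\circ)\le\tfrac14\operatorname{sp}(V^*-V^\circ)+2\tau\omega\operatorname{sp}(V^\circ).$$

The finitely many vectors $V^\circ$ do not depend on $\omega$. For small $\omega$, every tilted instance therefore has its true value more than $2\epsilon$ from that of the untilted instance.

By (9), on the untilted instance every pool state receives at least

$$\frac1{8w\theta^2}=\frac{\rho L^3}{8192\,\epsilon^2}$$

queries in expectation. Summing over at least $S/2$ pool states completes the proof. ∎
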